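\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{lemmaA}{Lemma A}
\DeclareMathOperator*{\Av}{Av}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\HL}{\mathcal{M}}

\begin{document}

\title{Randomly Weighted Sums and $u$-statistics Given the Weights: The Return Times Theorem for All $p,q>1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the strong law of large numbers for randomly weighted stationary observations, conditionally on the weights. Let the weights be stationary, with a finite moment of some order $p>1$. We prove that almost every realization of them has the following property: for every stationary sequence of observations with a finite moment of some order $q>1$, the weighted averages converge almost surely. This extends Bourgain's return times theorem to all $p,q>1$. For such exponents it was known when $1/p+1/q<3/2$. The proof rests on a maximal inequality, which we obtain by methods of additive combinatorics. For weakly mixing weights and ergodic observations we deduce the strong consistency, given the weights, of weighted bootstrap $u$- and $v$-statistics whose kernels are almost everywhere continuous and bounded by a product of functions with a moment of order $q>1$.
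\end{abstract}

\section{Introduction}\label{s1}

A randomly weighted statistic has two sources of randomness, the weights and the data. Cs\"{o}rg\H{o} and Nasari \cite{CN} hold the weights fixed, and seek laws of large numbers for independent and dependent data under the conditions needed in the unweighted case. If the weights are drawn once and then held fixed, they should serve whatever the unknown law of the data may be. We ask how much integrability this requires for the averages
\begin{equation}\label{avg}
\frac1n\sum_{i=1}^n \varepsilon_iX_i ,
\end{equation}
where the weights $\varepsilon_i$ and the observations $X_i$ are both stationary.

For one given law of the observations, independent of the weights, first moments suffice by the theorems of Birkhoff and Fubini. However, the null set of weights that this argument discards depends on that law, and there are uncountably many laws. The assertion that a single null set will do is Bourgain's return times theorem \cite{B89}. Suppose that the weights have a moment of order $p>1$ and the observations one of order $q>1$. The best result known to us, due to Demeter \cite{D}, requires $1/p+1/q<3/2$. We remove this restriction: the theorem holds for all $p,q>1$ (cf.\ Theorem \ref{main}). It is known to be false for $p=q=1$ \cite{ABM}.

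Section \ref{s2} contains the main theorem, the maximal inequality behind it, and a version for arrays. Section \ref{s3} applies these to bootstrap $u$- and $v$-statistics. In Section \ref{s4} we state a finite inequality from which the other results follow, together with the three propositions that prove it. Section \ref{s5} comments on the scope of the results. The proofs are in Section \ref{s6}, and the Appendix proves a known almost-periodicity lemma in the form that we use.

\section{Laws of large numbers for randomly weighted sums and arrays}\label{s2}

Bourgain's theorem, with the proof of Bourgain, Furstenberg, Katznelson and Ornstein in the appendix of \cite{B89}, concerns bounded weights. H\"{o}lder's inequality extends it to $1/p+1/q\le1$. Assani \cite{A} obtained all $p,q>1$ when the weights are i.i.d.\ and symmetric. For general stationary weights, Demeter, Lacey, Tao and Thiele \cite{DLTT} used time-frequency analysis to reach $p>1$, $q\ge2$, and Demeter \cite{D} enlarged this to $p,q>1$ with $1/p+1/q<3/2$. Assani, Buczolich and Mauldin \cite{ABM} gave the counterexample for $p=q=1$. The history is surveyed by Assani and Presser \cite{AP}.

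All sequences of random variables below are real-valued, and stationary means strictly stationary. The weights and the observations are defined on separate probability spaces, with measures $P_\varepsilon$ and $P_X$ and expectations $E_\varepsilon$ and $E_X$. Thus a statement in terms of $P_X$ is made for a fixed realization of the weights.

\begin{thm}\label{main}
Let $(\varepsilon_i)$ be stationary, with $E_\varepsilon|\varepsilon_1|^p<\infty$ for some $p>1$. There is an event of $P_\varepsilon$-probability one, depending on the weights only, on which the following holds.

\noindent
(a) For every $q>1$ and every stationary sequence $(X_i)$ with $E_X|X_1|^q<\infty$, the averages (\ref{avg}) converge a.s.-$P_X$ and in $L^1(P_X)$.

\noindent
(b) If, in addition, $(\varepsilon_i)$ is weakly mixing, the limit is $E_\varepsilon(\varepsilon_1)E_X(X_1|\mathcal I)$, where $\mathcal I$ is the invariant $\sigma$-field of $(X_i)$.
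\end{thm}

For a numerical sequence $w=(w_i)$ put
\[
N_q(w)=\sup_X\ E_X\sup_{n\ge1}\frac1n\sum_{i=1}^n|w_iX_i| ,
\]
where the first supremum is over all stationary $X$ with $E_X|X_1|^q\le1$. The function $N_q$ is a supremum of continuous functions of finitely many coordinates, and hence is measurable.

\begin{thm}\label{max}
For $1<p,q<\infty$ there is a finite constant $C_{p,q}$ such that, for every stationary sequence $(\varepsilon_i)$,
\[
E_\varepsilon N_q(\varepsilon)\le C_{p,q}\,(E_\varepsilon|\varepsilon_1|^p)^{1/p}.
\]
\end{thm}

\begin{remark}
The supremum over $X$ is inside $E_\varepsilon$. The law of the observations may therefore be chosen after all the weights have been seen.
\end{remark}

We turn to arrays of any order $d\ge1$. Let $F$ be a law on $\R$. We say that a measurable kernel $h:\R^d\to\R$ is \emph{$L^q(F)$-dominated} if
\[
|h(x_1,\dots,x_d)|\le g(x_1)\cdots g(x_d)
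\]
everywhere, for some $g\ge0$ with $\int g^q\,dF<\infty$. For $\mathbf i=(i_1,\dots,i_d)$ write $X_{\mathbf i}=(X_{i_1},\dots,X_{i_d})$. The symbol $\sum_{\mathbf i}$ denotes summation over $\{1,\dots,n\}^d$, and $\sum'_{\mathbf i}$ restricts it to distinct indices.

\begin{thm}\label{arrays}
Let $(W_i)$ be stationary and weakly mixing, with marginal law $F_0$. Let $\varepsilon_{\mathbf i}=k(W_{\mathbf i})$, where $k$ is continuous $F_0^d$-a.e.\ and $L^p(F_0)$-dominated for some $p>1$. For almost every realization of $(W_i)$ the following holds, simultaneously for all stationary ergodic $(X_i)$, with marginal law $F$ say, and all kernels $h$ that are $L^q(F)$-dominated for some $q>1$.

\noindent
(a) If $h$ is continuous $F^d$-a.e., then
\begin{equation}\label{arr}
\frac1{n^d}\sum_{\mathbf i}\varepsilon_{\mathbf i}\,h(X_{\mathbf i})\to\int k\,dF_0^d\int h\,dF^d\quad a.s.\text{-}P_X,
\end{equation}
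and the same holds with $\sum'_{\mathbf i}$ in place of $\sum_{\mathbf i}$.

\noindent
(b) If $(X_i)$ is absolutely regular, then (\ref{arr}) holds with $\sum'_{\mathbf i}$, without any continuity assumption on $h$.
\end{thm}

\begin{remark}
For $k\equiv1$ this is due to Aaronson et al.\ \cite{Aar}. Theorem 2.3 of \cite{CN} states a strong law, under the joint law, for symmetric arrays whose products $\varepsilon_{ij}X_{ij}$ are integrable and identically distributed. Some ergodicity has to be added to those hypotheses, as one sees by taking all the products equal to one nondegenerate random variable.
\end{remark}

\section{Consistency of bootstrap $u$- \& $v$-statistics}\label{s3}

Let $w_1,w_2,\dots$ be nonnegative weights and put $w_{\mathbf i}=w_{i_1}\cdots w_{i_d}$. The weighted bootstrap $u$- and $v$-statistics with kernel $h$ are
\[
U_n^*=\frac{\sum'_{\mathbf i}w_{\mathbf i}\,h(X_{\mathbf i})}{\sum'_{\mathbf i}w_{\mathbf i}},\qquad
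V_n^*=\frac{\sum_{\mathbf i}w_{\mathbf i}\,h(X_{\mathbf i})}{\sum_{\mathbf i}w_{\mathbf i}} .
\]
Weights equal to one give the ordinary statistics $U_n$ and $V_n$. Integer weights describe a resample in which $X_i$ occurs $w_i$ times.

\begin{corollary}\label{boot}
Let $(w_i)$ be nonnegative, stationary and weakly mixing, with $0<E_ww_1^p<\infty$ for some $p>1$. For almost every realization of the weights the following holds, for all stationary ergodic $(X_i)$ with marginal law $F$ and all $h$ that are $L^q(F)$-dominated for some $q>1$.

\noindent
(a) If $h$ is continuous $F^d$-a.e., then $U_n^*$ and $V_n^*$ converge to $\int h\,dF^d$ a.s.-$P_X$. Moreover, $U_n^*-U_n\to0$ and $V_n^*-V_n\to0$ a.s.-$P_X$.

\noindent
(b) If $(X_i)$ is absolutely regular, the assertions on $U_n^*$ hold without any continuity assumption on $h$.
\end{corollary}

When $1/p+1/q<3/2$, one could derive this in the same way from \cite{D}. The new cases are those of dependent weights with $1/p+1/q\ge3/2$, where both the weights and the data may have heavy tails.

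\section{A maximal inequality for finite sets of integers}\label{s4}

An interval is a finite set of consecutive integers. For odd $k$, the interval $kI$ is concentric with $I$ and has $k|I|$ elements. Throughout, $Q=2^K$ and $[Q]=\{0,\dots,Q-1\}$. For $t\in[Q]$ and $0\le j\le K$, let $I_j(t)$ be the dyadic interval $\{k2^j,\dots,(k+1)2^j-1\}$ that contains $t$. We call $j$ its scale.

We write $\Av$ for an arithmetic mean, $e(x)=e^{2\pi ix}$, and $\|x\|$ for the distance from $x$ to $\Z$. Logarithms are to base 2. The notation $a\lesssim b$ means $a\le Cb$, where $C$ is absolute unless a subscript shows its dependence. The centered Hardy--Littlewood maximal operator on $\Z$ is denoted by $\HL$. It is of weak type $(1,1)$ and is bounded on $\ell^s$ for $s>1$.

For an interval $I$ and functions $u,f$ put
\[
S_I(u,f)(y)=\Av_{n\in I}u(n)f(y+n).
\]
Below, $A$ plays the role of a level set of the weights and $B$ that of a level set of the data. When $A$, $B$ and $t$ are given, we abbreviate $S_j=S_{I_j(t)}(1_A,1_B)$.

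\begin{thm}\label{finite}
Let $0<\gamma<1$, $M\ge2$ and $A\subset[Q]$. There are functions $\Phi_A,\Psi_A\ge0$ on $[Q]$ with
\[
\Av_{t\in[Q]}\Phi_A(t)\lesssim_\gamma M^\gamma\frac{|A|}Q,\qquad \Av_{t\in[Q]}\Psi_A(t)\lesssim_\gamma\frac1M,
\]
such that, for every $t\in[Q]$ and every finite $B\subset\Z$,
\begin{equation}\label{fin}
\Av_{y\in[Q]}\ \max_{0\le j\le K}S_j(y)\le\Phi_A(t)\Big(\frac{|B|}Q\Big)^{1-\gamma}+\Psi_A(t).
\end{equation}
\end{thm}

A set of density $1/M$ can have a power of $M$ relevant Fourier coefficients, whereas Theorem \ref{finite} allows only the loss $M^\gamma$. We overcome this by using positivity. We split $A$ into pieces, each of which can be replaced by a Bohr set generated by only a power of $\log M$ frequencies. At each scale the replacement costs less than any prescribed power of $1/M$. It is then enough to know that only a power of $M$ scales matter, which is our first proposition.

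\begin{prop}\label{scales}
Let $M\ge2$ and $A\subset[Q]$. There is a set $\mathcal G\subset[Q]$, with $|[Q]\setminus\mathcal G|\lesssim Q/M$, that has the following property. For every $t\in\mathcal G$ and $B\subset\Z$ there is a family $\J$ of dyadic subintervals of $[Q]$, including $[Q]$ itself, such that
\[
\sum_{J\in\J}|J|\lesssim M^{24}Q,\qquad
\Av_{y\in[Q]}\Big(\max_jS_j(y)-\max_{j:\,I_j(y)\in\J}S_j(y)\Big)\lesssim\frac1M .
\]
\end{prop}

For a finite $\Theta\subset\R/\Z$ put $|n|_\Theta=\max_{\theta\in\Theta}\|n\theta\|$, with $|n|_\emptyset=0$. Let $R\ge1$ be an integer. A \emph{Bohr set $\Lambda$ of order $R$} is specified by a set $\Theta$ with $|\Theta|\le R$, a center $a\in\Z$ and a radius $r\ge0$. The set and its enlargements are
\[
\Lambda^{(k)}=\{n\in\Z:\ |n-a|_\Theta\le r+k2^{-R}\},\qquad \Lambda=\Lambda^{(0)}.
\]
A subset $H$ of an interval $I$ is \emph{$(\lambda,R)$-spread in $I$} if
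\begin{equation}\label{spread}
|H\cap\Lambda|\le\lambda\,|\Lambda^{(3)}\cap13I|\quad\text{for every Bohr set $\Lambda$ of order $R$}.
\end{equation}
This property passes to subsets of $H$, and it always holds when $\lambda=1$. Given $B$, put
\[
T_{\Lambda,I}(y)=\frac1{|I|}\,\big|\{n\in\Lambda^{(1)}\cap3I:\ y+n\in B\}\big| .
\]
The next proposition replaces a spread set by a Bohr set at one scale.

\begin{prop}\label{one}
There is an absolute constant $C_0$ with the following property. Let $\lambda>0$, $0<\tau\le1/2$ and $R\ge C_0\log^8(1/\tau)$. Let $H$ be $(\lambda,R)$-spread in $I$ and contained in a Bohr set $\Lambda$ of order $R'$. Then, for every $B\subset\Z$ and every interval $J$ with $|J|=|I|$,
\[
\sum_{y\in J}\big(S_I(1_H,1_B)(y)-8\lambda T_{\Lambda,I}(y)\big)_+\lesssim2^{R'^2}\tau|J| .
\]
\end{prop}

The last proposition treats a Bohr set at all scales. What matters is that the loss is polynomial in its order.

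\begin{prop}\label{bohr}
Let $1<s<\infty$, let $\Lambda$ be a Bohr set of order $R$, let $I\subset[Q]$ be dyadic and let $t\in I$. Then, for every finite $B\subset\Z$,
\[
\Big\|\max_{j:\,I_j(t)\subset I}T_{\Lambda,I_j(t)}\Big\|_{\ell^s(\Z)}\lesssim_s R^2\ \HL1_{\Lambda^{(3)}\cap13I}(t)\ |B|^{1/s}.
\]
\end{prop}

\begin{remark}
The core of Proposition \ref{one} is the sifting argument of Kelley and Meka \cite{KM} (cf.\ also Bloom and Sisask \cite{BS}), followed by the almost-periodicity method of Croot and Sisask \cite{CS} and Sanders \cite{S}. Proposition \ref{scales} is in the spirit of Bourgain's arguments with finitely many frequencies \cite{B89,B90} (cf.\ also Krause \cite{K}). It borrows from Jones et al.\ \cite{JKRW} the comparison of moving averages with a dyadic martingale. Our contribution is to make these tools work at all scales at once, by means of Proposition \ref{bohr} and the labelling in Section \ref{pfinite}.
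\end{remark}

\section{Remarks on the scope of the results}\label{s5}

We make no claim when one of $p,q$ equals one and the other is finite. The constants in Theorem \ref{finite} deteriorate as $\gamma\to0$. Since the proof depends on positivity, it says nothing about the series $\sum\varepsilon_iX_i/i$. The multinomial weights of the $m$-out-of-$n$ scheme in \cite{CN} change with $n$. They do not form a stationary sequence and are not covered by Corollary \ref{boot}.

\section{Proofs}\label{s6}

\subsection{Proof of Theorem \ref{main}}

We use Theorem \ref{max}, and Bourgain's theorem in the following form (cf.\ \cite{B89,DLTT,AP}): for almost every realization of a bounded stationary sequence of weights, (\ref{avg}) converges a.s.-$P_X$ for every integrable stationary $(X_i)$.

For integers $b\ge1$ put $\varepsilon_i^b=\varepsilon_i1\{|\varepsilon_i|>b\}$. The quantity $N_q(\varepsilon^b)$ decreases in $b$, and its mean tends to zero by Theorem \ref{max}. Hence almost every realization has the following two properties. Bourgain's conclusion holds for each $\varepsilon-\varepsilon^b$. For each rational $q>1$ we have $N_q(\varepsilon)<\infty$ and $N_q(\varepsilon^b)\to0$.

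Fix such a realization and let $X$ be as in (a). By decreasing $q$ we may take it rational. The supremum over $n$ of the modulus of (\ref{avg}) is $P_X$-integrable. The difference between the upper and lower limits of (\ref{avg}) has mean at most $2N_q(\varepsilon^b)(E_X|X_1|^q)^{1/q}$ for every $b$, so it vanishes a.s.-$P_X$. Dominated convergence completes the proof of (a).

For weakly mixing weights, the Wiener--Wintner theorem (cf.\ \cite{AP}) states that almost surely
\[
\frac1n\sum_{i=1}^n(\varepsilon_i-E_\varepsilon\varepsilon_1)e(i\theta)\to0\quad\text{for all }\theta .
\]
Also, $\sup_nn^{-1}\sum_{i\le n}|\varepsilon_i|<\infty$ almost surely. On this event the spectral theorem gives $n^{-1}\sum_{i\le n}(\varepsilon_i-E_\varepsilon\varepsilon_1)X_i\to0$ in $L^2(P_X)$ for every bounded stationary $X$. By truncation the same holds in $L^1(P_X)$ for integrable $X$. Birkhoff's theorem now gives (b). $\square$

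\subsection{Proof of Theorem \ref{max}}

We use Theorem \ref{finite}, and we may take all stationary sequences to be two-sided. Let $(\xi_i)$ be a stationary sequence of zeros and ones with mean at most $\alpha$. For a fixed realization of it put
\[
N(\xi;\beta,n_0)=\sup_\zeta E_\zeta\max_{n\le n_0}\frac1n\sum_{i=1}^n\xi_i\zeta_i ,
\]
the supremum being over stationary sequences $\zeta$ of zeros and ones with mean at most $\beta$. We claim that, uniformly in $n_0$ and $M\ge2$,
\begin{equation}\label{ind}
E_\xi N(\xi;\beta,n_0)\lesssim_\gamma M^\gamma\alpha\beta^{1-\gamma}+M^{-1}.
\end{equation}

Take $Q\ge4n_0$. Given $n\le n_0$, choose $j$ with $2n\le2^j<4n$. For at least half of the $t\in[Q]$, the interval $I_j(t)$ contains $t+1,\dots,t+n$. Therefore
\[
\max_{n\le n_0}\frac1n\sum_{i=1}^n\xi_i\zeta_i\le8\Av_{t\in[Q]}\ \max_j\Av_{m\in I_j(t)}\xi_{m-t}\zeta_{m-t}.
\]
After taking $E_\zeta$, stationarity allows us to replace $\zeta_{m-t}$ by $\zeta_{m+y}$ and to average over $y\in[Q]$. Apply (\ref{fin}) to
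\[
A_t=\{m\in[Q]:\xi_{m-t}=1\},\qquad B=\{x\in[2Q]:\zeta_x=1\}.
\]
Since $E_\zeta(|B|/Q)^{1-\gamma}\le(2\beta)^{1-\gamma}$, we obtain
\[
N(\xi;\beta,n_0)\le16\Av_{t\in[Q]}\big(\Phi_{A_t}(t)\beta^{1-\gamma}+\Psi_{A_t}(t)\big).
\]
Each $A_t$ has the law of $A_0$. Under $E_\xi$ we may thus replace $A_t$ by $A_0$, and (\ref{ind}) follows.

Now assume $E_\varepsilon|\varepsilon_1|^p=1$. Put $\xi_i^0=1$, and $\xi_i^k=1\{|\varepsilon_i|>2^k\}$ for $k\ge1$. Then $|\varepsilon_i|\le\sum_{k\ge0}2^{k+1}\xi_i^k$ and $E_\varepsilon\xi_i^k\le2^{-kp}$. Decomposing $X$ in the same way gives
\[
N_q(\varepsilon)\le\sum_{k,l\ge0}2^{k+l+2}\sup_{n_0}N(\xi^k;2^{-lq},n_0).
\]
By monotone convergence and (\ref{ind}) with $M=2^{2(k+l)+1}$,
\[
E_\varepsilon N_q(\varepsilon)\lesssim_\gamma\sum_{k,l\ge0}\Big(2^{(1+2\gamma)(k+l)-kp-lq(1-\gamma)}+2^{-k-l}\Big).
\]
This is finite when $\gamma$ is so small that $1+2\gamma<\min\{p,q(1-\gamma)\}$. $\square$

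\subsection{Proof of Theorem \ref{arrays}}

Let $g_0$ and $g$ be the functions that dominate $k$ and $h$. Apply Theorem \ref{main} to the countably many sequences of weights
\[
1\{W_i\le u\},\qquad g_0(W_i),\qquad g_0(W_i)1\{g_0(W_i)>b\},
\]
with $u$ rational and $b$ a positive integer. Fix a realization that is good for all of them. All limits below are a.s.-$P_X$.

The empirical distribution functions of the pairs $(W_i,X_i)$ converge at rational points to that of $F_0\times F$. Hence the empirical measures converge weakly, and so do their $d$-th powers. Let $k_b$ and $h_b$ be $k$ and $h$ truncated to $[-b^d,b^d]$. In case (a) their product is bounded and almost everywhere continuous, so (\ref{arr}) holds for $k_b,h_b$. It also holds with $\sum'_{\mathbf i}$, because only $O(n^{d-1})$ terms are omitted.

In case (b) choose a bounded continuous $h'$ that is close to $h_b$ in $L^1(F^d)$. By \cite[Theorem U]{Aar}, the strong law for $u$-statistics of an absolutely regular sequence holds for every bounded measurable kernel. Thus
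\[
\limsup_n\frac1{n^d}{\sum_{\mathbf i}}'\,|k_b(W_{\mathbf i})|\,|h_b-h'|(X_{\mathbf i})\le b^d\int|h_b-h'|\,dF^d .
\]
So (\ref{arr}) with $\sum'_{\mathbf i}$ holds for $k_b,h_b$ in this case as well.

Finally, $|kh-k_bh_b|\le|kh|$, and the left side vanishes unless $g_0$ or $g$ exceeds $b$ at one of the arguments. Write $a_0=\int g_0\,dF_0$ and $a=\int g\,dF$. By Theorem \ref{main},
\[
\limsup_n\frac1{n^d}\sum_{\mathbf i}|kh-k_bh_b|(W_{\mathbf i},X_{\mathbf i})
\le d\,(a_0a)^{d-1}\Big(a\int_{g_0>b}g_0\,dF_0+a_0\int_{g>b}g\,dF\Big).
\]
Letting $b\to\infty$ completes the proof. $\square$

\subsection{Proof of Corollary \ref{boot}}

Apply Theorem \ref{arrays} with $W_i=w_i$ and $k(x_1,\dots,x_d)=x_1\cdots x_d$, once to $h$ and once to the constant kernel 1. This gives the limits of $U_n^*$ and $V_n^*$. The case $k\equiv1$ gives the same limits for $U_n$ and $V_n$. $\square$

\subsection{Proof of Theorem \ref{finite}}\label{pfinite}

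We use Propositions \ref{scales}--\ref{bohr}, and the following pigeonhole fact. If $|\Theta|\le R$, then by cutting $(\R/\Z)^\Theta$ into cubes of side $2^{-R}$ we can split any interval into at most $2^{R^2}$ classes $Y$ such that
\begin{equation}\label{pigeon}
|y-y'|_\Theta\le2^{-R}\quad\text{for all }y,y'\in Y.
\end{equation}

\emph{Parameters.} Let $L=\lceil2/\gamma\rceil$ and $\lambda_l=M^{(l-1)/L-1}$ for $1\le l\le L+1$. Thus $\lambda_1=1/M$, $\lambda_{L+1}=1$ and $\lambda_{l+1}\le M^{\gamma/2}\lambda_l$. Put $R_0=1$ and, for $0\le l\le L$,
\[
\tau_l=M^{-26}2^{-2R_l^2},\qquad R_{l+1}=\lceil C_0\log^8(1/\tau_l)\rceil .
\]
Each $R_l$ is bounded by a polynomial in $\log M$ that depends only on $\gamma$. Hence
\begin{equation}\label{Rl}
R_l^4\lesssim_\gamma M^{\gamma/2}.
\end{equation}

\emph{Labelling the points of $A$.} A label consists of a level $l\in\{0,\dots,L\}$, a Bohr set $\Lambda$ of order $R_l$, and a dyadic interval $I_\Lambda$. We denote it simply by $\Lambda$, and its level by $l(\Lambda)$. The level of a point is that of its current label. At the start every point of $A$ carries the label of level 0 with $\Lambda=\Z$ and $I_\Lambda=[Q]$.

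Visit the dyadic subintervals of $[Q]$ in order of decreasing length. During the visit to $I$, let $H_l$ be the set of points of $A\cap I$ whose current level is $l$. If some $H_l$ is not $(\lambda_{l+1},R_{l+1})$-spread in $I$, choose a Bohr set $\Lambda$ that violates (\ref{spread}). Create the label of level $l+1$ with this Bohr set and with $I_\Lambda=I$, and give it to all points of $H_l\cap\Lambda$. Repeat until every $H_l$ is spread. This terminates, because each step raises the level of some point and $H_L$ is always spread.

Let $H_{\Lambda,I}$ be the set of points of $A\cap I$ that carry the label $\Lambda$ when the visit to $I$ ends. Then
\begin{equation}\label{decomp}
1_{A\cap I}=\sum_{\Lambda:\,I_\Lambda\supset I}1_{H_{\Lambda,I}} .
\end{equation}
Moreover $H_{\Lambda,I}\subset\Lambda$, and $H_{\Lambda,I}$ is $(\lambda_{l+1},R_{l+1})$-spread in $I$, where $l=l(\Lambda)$.

Put $\Lambda^+=\Lambda^{(3)}\cap13I_\Lambda$. When a label of level $l\ge1$ is created, more than $\lambda_l|\Lambda^+|$ points are raised to level $l$. No point is raised to the same level twice. Therefore
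\begin{equation}\label{pack}
\lambda_l\sum_{\Lambda:\,l(\Lambda)=l}|\Lambda^+|\le|A|,\qquad1\le l\le L .
\end{equation}
For such a label, $\Lambda\cap I_\Lambda$ contains a point $n$. Take the largest class $Y\subset I_\Lambda$ in (\ref{pigeon}), and a point $y\in Y$. Then $n+Y-y\subset\Lambda^+$, so
\begin{equation}\label{size}
|\Lambda^+|\ge2^{-R_l^2}|I_\Lambda| .
\end{equation}
From (\ref{size}) and the weak type of $\HL$,
\begin{equation}\label{llogl}
\sum_{t\in I_\Lambda}\HL1_{\Lambda^+}(t)\lesssim\int_0^1\min\{|I_\Lambda|,|\Lambda^+|/x\}\,dx\lesssim R_l^2|\Lambda^+| .
\end{equation}
Note that none of this construction depends on $B$.

\emph{The main term.} Fix $t$ and $B$, and put
\[
Z(y)=8\sum_{\Lambda:\,t\in I_\Lambda}\lambda_{l(\Lambda)+1}\max_{j:\,I_j(t)\subset I_\Lambda}T_{\Lambda,I_j(t)}(y).
\]
The label of level 0 contributes at most $24/M$. To the other labels apply H\"{o}lder's inequality on $[Q]$ and Proposition \ref{bohr}, with $1/s=1-\gamma$. This gives
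\begin{equation}\label{Z}
\Av_{y\in[Q]}Z(y)\le\frac{24}M+\Phi_A(t)\Big(\frac{|B|}Q\Big)^{1-\gamma},
\end{equation}
where, for a suitable constant $C_\gamma$,
\[
\Phi_A(t)=C_\gamma\sum_{\Lambda:\,t\in I_\Lambda,\ l(\Lambda)\ge1}\lambda_{l(\Lambda)+1}R_{l(\Lambda)}^2\,\HL1_{\Lambda^+}(t).
\]
By (\ref{llogl}), (\ref{pack}) and (\ref{Rl}),
\[
\sum_t\Phi_A(t)\lesssim_\gamma\sum_{l=1}^LM^{\gamma/2}R_l^4|A|\lesssim_\gamma M^\gamma|A| .
\]

\emph{The error term.} Put
\[
\omega(t)=M^{-26}\sum_{\Lambda:\,t\in I_\Lambda}2^{-R_{l(\Lambda)}^2}.
\]
By (\ref{size}) and (\ref{pack}),
\begin{equation}\label{omega}
\sum_t\omega(t)\le M^{-26}(Q+LM|A|)\lesssim_\gamma M^{-25}Q .
\end{equation}
Apply Proposition \ref{one} to each term of (\ref{decomp}), with $I=I_j(t)$, $\lambda=\lambda_{l+1}$, $\tau=\tau_l$, $R=R_{l+1}$ and $R'=R_l$. For every interval $J$ of length $2^j$ this gives
\[
\sum_{y\in J}\big(S_j(y)-Z(y)\big)_+\lesssim\omega(t)|J| .
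\]
Let $t$ belong to the set $\mathcal G$ of Proposition \ref{scales}. Summing the last bound over $J\in\J$, we get
\[
\Av_{y\in[Q]}\max_jS_j(y)\le\Av_{y\in[Q]}Z(y)+C\big(M^{24}\omega(t)+M^{-1}\big)
\]
with an absolute constant $C$. In view of (\ref{Z}), the inequality (\ref{fin}) holds if we put $\Psi_A(t)=CM^{24}\omega(t)+(C+24)/M$ on $\mathcal G$ and $\Psi_A(t)=1$ elsewhere. By (\ref{omega}), the mean of $\Psi_A$ is $\lesssim_\gamma1/M$. $\square$

\subsection{Proof of Proposition \ref{scales}}

Let $f=1_B$. Only the values of $f$ on $[2Q]$ occur in the statement, so assume $B\subset[2Q]$. Let $\eta\le1/2$ be a power of 2, and put $\delta=\eta^{13}$.

\medskip\noindent
\emph{Step 1: trigonometric approximations to $1_A$.} We attach a trigonometric polynomial $u_I$ to each dyadic $I\subset[Q]$, from the top down. Start with the polynomial $u$ of the parent of $I$, or with $u=0$ if $I=[Q]$. As long as there is a $\theta$ for which
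\[
z=\Av_{n\in I}(1_A-u)(n)e(-\theta n)
\]
has $|z|\ge\delta$, add the term $\delta(z/|z|)e(\theta n)$ to $u$. Each addition lowers $\Av_I|1_A-u|^2$ by $2\delta|z|-\delta^2\ge\delta^2$, so the process stops. The result is $u_I$.

For uniformly distributed $t$ and decreasing $j$, the quantities
\[
\mathcal E_j(t)=\Av_{I_j(t)}|1_A-u_{I_j(t)}|^2
\]
form a nonnegative supermartingale whose initial value is at most 1. Moreover, the total number $D(t)$ of additions made on the intervals containing $t$ has mean at most $\delta^{-2}$. Call $t$ \emph{$\eta$-good} if
\begin{equation}\label{good}
D(t)\le\delta^{-2}\eta^{-1}\quad\text{and}\quad\max_j\mathcal E_j(t)\le\eta^{-1}.
\end{equation}
All but a proportion $2\eta$ of the $t$ are $\eta$-good.

Put $S_j^\eta=S_{I_j(t)}(u_{I_j(t)},f)$. The Fourier transform of $(1_A-u_I)1_I/|I|$ is bounded by $\delta$. Plancherel's theorem, applied to $f$ restricted to $J+I_j(t)$, therefore gives
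\begin{equation}\label{planch}
\sum_{y\in J}|S_j(y)-S_j^\eta(y)|^2\le2\delta^2|J|\quad\text{for every interval $J$ of length }2^j.
\end{equation}

In Steps 2--4 we prove the following claim. If $t$ is $\eta$-good, there is a family $\J_\eta$ of dyadic subintervals of $[Q]$, including $[Q]$, such that
\begin{equation}\label{count}
\sum_{J\in\J_\eta}|J|\lesssim\delta^{-1}\eta^{-11}Q
\end{equation}
and such that, for $y\in[Q]$ and $j<j'$,
\begin{equation}\label{osc}
I_j(y),\dots,I_{j'-1}(y)\notin\J_\eta\quad\Longrightarrow\quad|S_j^\eta(y)-S_{j'}^\eta(y)|\lesssim\eta .
\end{equation}
It will be essential that the power of $1/\delta$ in (\ref{count}) is less than two.

\medskip\noindent
\emph{Step 2: blocks of scales.} Fix an $\eta$-good $t$, and write $I_j=I_j(t)$ and $D=D(t)\le\delta^{-3}$. List the terms added on these intervals as $c_ie(\theta_in)$, $1\le i\le D$, and let $b_i$ be the scale at which the $i$-th was added. Then $|c_i|=\delta$ and
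\[
u_{I_j}(n)=\sum_{i:\,b_i\ge j}c_ie(\theta_in).
\]
Put $\Gamma=\delta^{-10}$ and $m_i(r)=|\{i':\|\theta_{i'}-\theta_i\|\le r\}|$. Say that $i$ \emph{marks} the scale $j$ if $j=b_i$, or if
\[
\lfloor\log m_i(2^{-j}/\Gamma)\rfloor\ne\lfloor\log m_i(2^{-j}\Gamma)\rfloor .
\]
The function $\lfloor\log m_i\rfloor$ has at most $\log D$ jumps, and each jump accounts for $O(\log\Gamma)$ marks. Hence each $i$ marks $\lesssim\log^2(1/\eta)\lesssim\eta^{-1}$ scales. By (\ref{good}) there are $\lesssim\delta^{-2}\eta^{-2}$ marks in all.

Divide $\{0,\dots,K\}$ into blocks of consecutive scales. Each $j$ with $2^j<\Gamma$ is a block by itself. Divide the remaining scales greedily into blocks that either consist of one scale or carry at most $\eta/\delta$ marks. Two consecutive greedy blocks carry more than $\eta/\delta$ marks together. So the number of blocks is $\lesssim\delta^{-1}\eta^{-3}$.

\medskip\noindent
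\emph{Step 3: separated frequencies within a block.} Consider a block $\{j_0,\dots,j_1\}$ with $j_0<j_1$, and put $r_0=2^{-j_0}\Gamma$ and $r_1=2^{-j_1}/\Gamma$. Retain those $i$ that have $b_i>j_1$ and mark no scale of the block. For $j$ in the block, the other terms of $u_{I_j}$ have total modulus at most $\eta$.

For a retained $i$, the function $\lfloor\log m_i\rfloor$ is constant on $[r_1,r_0]$, so $m_i(r_0)<2m_i(r_1)$. It follows that any two retained frequencies satisfy
\[
\|\theta_i-\theta_{i'}\|\le2r_1\quad\text{or}\quad\|\theta_i-\theta_{i'}\|>r_0/2 .
\]
Indeed, otherwise the two balls of radius $r_1$ about them would be disjoint, and each ball of radius $r_0$ would contain both. This would give
\[
m_i(r_1)+m_{i'}(r_1)<2\min\{m_i(r_1),m_{i'}(r_1)\},
\]
which is absurd.

Let $\Theta$ be a maximal set of retained frequencies with mutual distances greater than $r_0/2$. Every retained $\theta_i$ is within $2r_1$ of some $\theta\in\Theta$. On $I_{j_1}$, the function $e(\theta_in)$ then differs from $e((\theta_i-\theta)t)e(\theta n)$ by at most $4\pi/\Gamma$. Since $D\delta/\Gamma\le\eta$, there is a single polynomial $v(n)=\sum_{\theta\in\Theta}a_\theta e(\theta n)$ such that
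\begin{equation}\label{frozen}
|u_{I_j}-v|\lesssim\eta\quad\text{on }I_j,\qquad j_0\le j\le j_1 .
\end{equation}

Put $N_0=2^{j_0}\delta^5$, which is a power of 2 and at least 1. On an interval of length at least $N_0$, the mean of $e((\theta-\theta')n)$ has modulus at most $1/(N_0r_0)=\delta^5$ for distinct $\theta,\theta'\in\Theta$. The Gram matrix of these exponentials is therefore within $D\delta^5\le1/2$ of the identity in operator norm. This has two consequences. First, by (\ref{frozen}) and (\ref{good}),
\begin{equation}\label{coef}
\sum_{\theta\in\Theta}|a_\theta|^2\le2\Av_{I_{j_0}}|v|^2\lesssim\eta^{-1}.
\end{equation}
Second, the vector function $g(x)=(e(\theta x)f(x+t))_{\theta\in\Theta}$ has a mean of Euclidean norm at most 2 on every interval of length $N_0$.

Let $\bar g$ be obtained by averaging $g$ over the dyadic intervals of $\Z$ of length $N_0$. Then $|\bar g|\le2$ and $\sum_x|\bar g(x)|^2\lesssim Q$. Since $|g|\le\sqrt D\le\delta^{-2}$, the means of $g$ and $\bar g$ over any interval of length at least $2^{j_0}$ differ by $\lesssim\delta^3$. Now
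\[
S_{I_j}(v,f)(y)=\sum_{\theta\in\Theta}a_\theta\,e(\theta(t-y))\Av_{y+I_j-t}g_\theta .
\]
By (\ref{frozen}), (\ref{coef}) and the Cauchy--Schwarz inequality, for $j,j'$ in the block,
\begin{equation}\label{vector}
|S_j^\eta(y)-S_{j'}^\eta(y)|\lesssim\eta+\eta^{-1/2}\Big|\Av_{y+I_j-t}\bar g-\Av_{y+I_{j'}-t}\bar g\Big| .
\end{equation}
Observe that $y+I_j-t$ is an interval of length $2^j$ that contains $y$.

\medskip\noindent
\emph{Step 4: the family $\J_\eta$.} For every block, put into $\J_\eta$ all dyadic subintervals of $[Q]$ whose scale is the largest one of the block. For a block as in Step 3 we add two further kinds of dyadic subintervals of $[Q]$, with scales in the block. Let $\sigma=\eta^2$.

The first kind are stopping intervals. Declare the intervals of scale $j_1$ to be stopping. Going down, declare $J$ stopping if $|\Av_J\bar g-\Av_{J'}\bar g|>\sigma$, where $J'$ is the smallest stopping interval that strictly contains $J$. By the orthogonality of martingale increments, the stopping intervals have total length at most $(1+4\sigma^{-2})Q$.

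The second kind are rough intervals. Call $J$ rough if there is an interval $J''\subset3J$ of the same length with $|\Av_{J''}\bar g-\Av_J\bar g|>\sigma$. We put into $\J_\eta$ the rough intervals, and also their dyadic halves.

To bound their total length, let $g_j(x)$ be the mean of $\bar g$ over $\{x,\dots,x+2^j-1\}$. Then $|g_j(x+1)-g_j(x)|\le4\cdot2^{-j}$. Let $J$ be rough of scale $j$, and let $x,x''$ be the left endpoints of $J,J''$. Then $|g_j(x+k)-g_j(x''+k')|>\sigma/2$ for all integers $0\le k,k'\le\sigma2^j/16$. Hence
\[
|J|\lesssim\sigma^{-4}2^{-j}\sum_{|h|\le2^{j+1}}\ \sum_{z\in J}|g_j(z+h)-g_j(z)|^2 .
\]
For $|h|\le2^{j+1}$, the map $\bar g\mapsto g_j(\cdot+h)-g_j$ has a Fourier multiplier of modulus $\lesssim\min\{2^j\|\xi\|,(2^j\|\xi\|)^{-1}\}$. The squares of these bounds have a bounded sum over $j$, uniformly in $\xi$. By Plancherel's theorem, the rough intervals have total length $\lesssim\sigma^{-4}\sum_x|\bar g(x)|^2\lesssim\sigma^{-4}Q$.

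Each block thus contributes $\lesssim\eta^{-8}Q$, which proves (\ref{count}).

Now suppose that the hypothesis of (\ref{osc}) holds. Then $j$ and $j'$ lie in one block, since none of $j,\dots,j'-1$ is the largest scale of a block. Neither $I_j(y)$ nor $I_{j'}(y)$ is rough; for the latter we use that its half $I_{j'-1}(y)$ is not in $\J_\eta$. The smallest stopping interval containing them is the same, so the means of $\bar g$ on them differ by at most $2\sigma$. Consequently the two means in (\ref{vector}) differ by at most $4\sigma$, and (\ref{osc}) follows.

\medskip\noindent
\emph{Step 5: summation over $\eta$.} Let $\eta_0$ be the largest power of 2 not exceeding $1/M$. Let $\mathcal G$ be the set of $t$ that are $\eta$-good for every $\eta=2^{-k}\le\eta_0$. This set does not depend on $B$, and its complement has at most $4\eta_0Q$ elements.

Fix $t\in\mathcal G$ and $\eta\le\eta_0$. Put $\Delta_j=S_j^\eta-S_j^{\eta/2}$ and $\J'=\J_\eta\cup\J_{\eta/2}$. Given $y$ and $j$, pass to the least $j'\ge j$ with $I_{j'}(y)\in\J'$, and use (\ref{osc}) for both $\eta$ and $\eta/2$. This shows that
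\[
\max_j|\Delta_j(y)|\lesssim\eta+\Big(\sum_{j:\,I_j(y)\in\J'}|\Delta_j(y)|^2\Big)^{1/2}.
\]
By (\ref{planch}), (\ref{count}) and $\delta=\eta^{13}$,
\[
\Av_{y\in[Q]}\max_j|\Delta_j(y)|\lesssim\eta+(\delta^2\delta^{-1}\eta^{-11})^{1/2}=2\eta .
\]
By (\ref{planch}) again, $S_j^\eta(y)\to S_j(y)$ as $\eta\to0$. Summing over $\eta\le\eta_0$ therefore gives
\[
\Av_{y\in[Q]}\max_j|S_j(y)-S_j^{\eta_0}(y)|\lesssim\eta_0 .
\]
Take $\J=\J_{\eta_0}$, whose total length is $\lesssim\eta_0^{-24}Q$. By (\ref{osc}),
\[
\max_jS_j(y)-\max_{j:\,I_j(y)\in\J}S_j(y)\lesssim\eta_0+\max_j|S_j(y)-S_j^{\eta_0}(y)| .
\]
Averaging over $y$ completes the proof. $\square$

\subsection{Proof of Proposition \ref{one}}

Let $N=|I|$. We first show, using only that $H$ is spread, that for every $B\subset J+I$,
\begin{equation}\label{global}
\sum_{y\in J}\Big(S_I(1_H,1_B)(y)-8\lambda\frac{|B|}N\Big)_+\le39\tau N .
\end{equation}

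Work in $\G=\Z/13N\Z$, into which each of $I$, $J$ and $J+I$ maps injectively. Put
\[
c(y)=\frac{|\{n\in H:\ n+y\in B\}|}{|\G|},\qquad\kappa=4\lambda\frac{|B|}{|\G|}+\tau .
\]
On $J$ we have $13c=S_I(1_H,1_B)\le1$. So (\ref{global}) follows if $c>2\kappa$ at fewer than $\tau|\G|$ points. Suppose that this is not the case.

Let $m=\lceil\log(20/\tau)\rceil$, and let $x_1,\dots,x_m$ be independent and uniform on $\G$. Put
\[
U=\bigcap_{i\le m}(H-x_i),\qquad V=\bigcap_{i\le m}(B-x_i),\qquad D=\{y:\ c(y)>\kappa\}.
\]
A pair $(u,v)$ lies in $U\times V$ with probability $c(v-u)^m$. Let $b$ be the number of pairs in $U\times V$ with $v-u\notin D$. Then
\[
E\,|U||V|\ge\tau(2\kappa)^m|\G|^2\ge20\kappa^m|\G|^2,\qquad E\,b\le\kappa^m|\G|^2 .
\]
Hence some choice of the $x_i$ gives $|U||V|-10b\ge10\kappa^m|\G|^2$. For this choice $U$ and $V$ both have density at least $\tau^m$, and $v-u\in D$ for at least nine tenths of the pairs.

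Apply Lemma A of the Appendix with $s=\lceil m\log(1/\tau)\rceil\lesssim\log^2(1/\tau)$. If $C_0$ is large enough, it gives a set $\Theta$ of multiples of $1/|\G|$, with $|\Theta|\le R$, such that the following holds. Whenever $|x|_\Theta\le3R^22^{-R}$, we have $v-u+x\in D$ for at least half of the pairs, and therefore
\begin{equation}\label{popular}
\Av_{u\in U,\,v\in V}c(v-u+x)\ge\kappa/2 .
\end{equation}

Let $O_k=\{x\in\G:|x|_\Theta\le3k2^{-R}\}$. By (\ref{pigeon}), $|O_1|\ge2^{-R^2}|\G|$. So there is a $k$ with $1\le k\le R^2$ and $|O_{k+1}|\le2|O_k|$. Average (\ref{popular}) over $x\in O_k$, and then fix a suitable value $y_0$ of $v-u$. Since $O_k$ is symmetric, we obtain
\[
\frac1{|\G|}\sum_{z\in B}\frac{|H\cap(z-y_0+O_k)|}{|O_k|}=\Av_{x\in O_k}c(y_0+x)\ge\frac\kappa2>2\lambda\frac{|B|}{|\G|}.
\]
Thus $|H\cap(a+O_k)|>2\lambda|O_k|\ge\lambda|O_{k+1}|$ for some $a$. Consider the Bohr set of order $R$ with frequencies $\Theta$, center $a$ and radius $3k2^{-R}$. Because $13I$ is a complete set of residues, the third enlargement of this Bohr set meets $13I$ in exactly $|O_{k+1}|$ points. This contradicts (\ref{spread}), and (\ref{global}) is proved.

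Now let $B$ be arbitrary. Split $J$ into at most $2^{R'^2}$ classes $Y$ as in (\ref{pigeon}), using the frequencies and the order of $\Lambda$. Put $B_Y=B\cap(Y+H)$, a subset of $J+I$. For $y\in Y$ we have
\[
S_I(1_H,1_B)(y)=S_I(1_H,1_{B_Y})(y).
\]
Since $H\subset\Lambda\cap I$, we also have $B_Y-y\subset\Lambda^{(1)}\cap3I$, and hence $|B_Y|/N\le T_{\Lambda,I}(y)$. It remains to apply (\ref{global}) to each $B_Y$ and to sum over the classes. $\square$

\subsection{Proof of Proposition \ref{bohr}}

Let $f=1_B$. After translating $\Lambda$, $B$ and the intervals, we may assume $t=0$. For $j\ge0$ with $2^j\le|I|$ put
\begin{align*}
T_j(y)&=2^{-j}\sum_{|n|\le2^{j+1}}1_{\Lambda^{(1)}}(n)f(y+n),\\
T_j^*(y)&=2^{-j}\sum_{|n|\le6\cdot2^j}1_{\Lambda^{(3)}}(n)f(y+n).
\end{align*}
Then $T_{\Lambda,I_j(t)}\le T_j\le T_j^*$. By Minkowski's inequality,
\begin{equation}\label{young}
\|T_j^*\|_s\le13\,\HL1_{\Lambda^{(3)}\cap13I}(t)\,\|f\|_s .
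\end{equation}

Let $\Theta$ be the set of frequencies of $\Lambda$, and write $n\Theta=(n\theta)_{\theta\in\Theta}$. Let $O_j\subset(\R/\Z)^\Theta$ be the set of points within distance $2^{-R-1}$, in the maximum metric, of $\{n\Theta:|n|\le2^j\}$. Its Haar measure $\mu(O_j)$ is nondecreasing in $j$ and lies in $[2^{-R^2},1]$. Divide the scales into at most $R^2+1$ ranges on which $\lfloor\log\mu(O_j)\rfloor$ is constant. The last four scales of each range can be treated one at a time by (\ref{young}). It therefore suffices to show, for a range $\{j_0,\dots,j_1\}$ with $j_1\ge j_0+4$, that
\begin{equation}\label{range}
\Big\|\max_{j_0\le j\le j_1-4}T_j\Big\|_s\lesssim_s\|T_{j_0}^*\|_s .
\end{equation}

Put $N=2^{j_0}$ and $\ell=2^{j_1-4-j_0}$. For $|k|\le4\ell$, the sets $O_{j_0}$ and $O_{j_0}+kN\Theta$ both lie in $O_{j_1}$. Since $\mu(O_{j_1})<2\mu(O_{j_0})$, they intersect. Hence there are integers $d_k$ with
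\begin{equation}\label{return}
|d_k-kN|\le2N,\qquad|d_k|_\Theta\le2^{-R},\qquad|k|\le4\ell .
\end{equation}
For integers $|v|\le3N$ define
\[
h_v(k)=\frac1N\sum_{kN\le x<(k+1)N}1_{\Lambda^{(2)}}(x-v)f(x)\quad\text{if }|k|\le4\ell,
\]
and $h_v(k)=0$ otherwise.

Let $0\le y<\ell N$, and put $k=\lfloor y/N\rfloor$ and $v=y-d_k$. Then $|v|\le3N$, and the pair $(v,k)$ determines $y$. By (\ref{return}), $x-y\in\Lambda^{(1)}$ implies $x-v\in\Lambda^{(2)}$. So, for $j_0\le j\le j_1-4$,
\[
T_j(y)\le\frac N{2^j}\sum_{|k'-k|\le3\cdot2^j/N}h_v(k')\le7\,\HL h_v(k).
\]
The boundedness of $\HL$ on $\ell^s$ now gives
\begin{equation}\label{lift}
\sum_{0\le y<\ell N}\ \max_{j_0\le j\le j_1-4}T_j(y)^s\lesssim_s\sum_{|v|\le3N}\ \sum_{|k|\le4\ell}h_v(k)^s .
\end{equation}

Next, for any pair $(v,k)$ on the right side, put $z=v+d_k$. If $x$ contributes to $h_v(k)$, then $|x-z|\le6N$ and $x-z\in\Lambda^{(3)}$, again by (\ref{return}). Thus $h_v(k)\le T_{j_0}^*(z)$. Since $|z-kN|\le5N$, each $z$ arises from at most 11 pairs, and $|z|\le9\ell N$. The double sum in (\ref{lift}) is therefore at most
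\[
11\sum_{|z|\le9\ell N}T_{j_0}^*(z)^s .
\]
Apply this to the translates of $f$ by all multiples of $\ell N$, and add. This gives (\ref{range}) and completes the proof. $\square$

\section*{Appendix}

The following lemma is due to Croot and Sisask \cite{CS} and Sanders \cite{S}. Its proof uses Chang's lemma (\cite{C}; cf.\ also \cite[Lemma 4.36]{TV}), which we state first. Let $Z$ be a subset of density $\alpha$ of a finite cyclic group $\G$. Then there is a set $\Theta$ of $O(\log(2/\alpha))$ frequencies of $\G$ such that every frequency $\theta$ of $\G$ with $|\Av_{z\in Z}e(\theta z)|\ge1/2$ is a combination of the elements of $\Theta$ with coefficients $0,\pm1$. Here the frequencies of $\G$ are the multiples of $1/|\G|$ modulo 1.

\begin{lemmaA}
There is an absolute constant $C$ with the following property. Let $s\ge1$ be an integer, and let $U,V,D$ be subsets of a finite cyclic group $\G$ with $|U|,|V|\ge2^{-s}|\G|$. Put
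\[
\varphi(x)=\Av_{u\in U,\,v\in V}1_D(v-u+x).
\]
Then there is a set $\Theta$ of at most $Cs^4$ frequencies of $\G$ such that $|\varphi(x)-\varphi(0)|\le2/5$ whenever $|x|_\Theta\le2^{-Cs}$.
\end{lemmaA}

\noindent
\emph{Proof.} Let $\ell=s+3$ and $\beta=1/(40\ell)$. Choose an integer $k\lesssim s^3$ with $4e^{-2k\beta^2}\le\beta2^{-s}$. For $\mathbf v\in\G^k$ put
\[
\psi(x)=\Av_{v\in V}1_D(v+x),\qquad\psi_{\mathbf v}(x)=\frac1k\sum_{i=1}^k1_D(v_i+x).
\]
Call $\mathbf v$ good if $|\psi_{\mathbf v}-\psi|\le\beta$ outside a set of density at most $\beta2^{-s}$. By the inequalities of Hoeffding and Markov, at least half of the elements of $V^k$ are good. By averaging, there is a $\mathbf v\in\G^k$ for which
\[
Z=\{z\in\G:\ \mathbf v-(z,\dots,z)\text{ is good}\}
\]
has density at least $2^{-sk-1}$.

For $z\in Z$ we have $|\psi(x+z)-\psi_{\mathbf v}(x)|\le\beta$ for all but at most $\beta|U|$ values of $x$. Hence, for every $x$,
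\[
\Big|\varphi(x+z)-\Av_{u\in U}\psi_{\mathbf v}(x-u)\Big|\le2\beta .
\]
It follows that $|\varphi(x+z-z')-\varphi(x)|\le4\beta$ for all $x$ and all $z,z'\in Z$. Let $\tilde\varphi(x)$ be the mean of $\varphi(x+\sum_{i\le\ell}(z_i-z_i'))$ over all $z_i,z_i'\in Z$. Then $|\tilde\varphi-\varphi|\le4\beta\ell=1/10$ everywhere.

Write $\varphi(x)=\sum_\theta a_\theta e(\theta x)$. The Cauchy--Schwarz inequality and Parseval's identity for $1_D$ and $1_V$ give $\sum_\theta|a_\theta|\le2^{s/2}$. The coefficients of $\tilde\varphi$ are $a_\theta|\Av_{z\in Z}e(\theta z)|^{2\ell}$. Let $\Theta$ be given by Chang's lemma for $Z$, so that $|\Theta|\lesssim sk\lesssim s^4$. Treating separately the frequencies with $|\Av_{z\in Z}e(\theta z)|\ge1/2$ and the others, we get
\[
|\tilde\varphi(x)-\tilde\varphi(0)|\le2^{s/2}\big(2\pi|\Theta|\,|x|_\Theta+2\cdot4^{-\ell}\big).
\]
For $C$ large enough this is at most $1/5$ when $|x|_\Theta\le2^{-Cs}$, and the lemma follows. $\square$

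\end{document}
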